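# When Unpaired Data Can and Cannot Empower Association Tests: Nearly Tight Sample Sizes for Threshold Traits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under moment assumptions, unpaired records can cut the number of pairs needed to detect an association with $d$ covariates from order $d$ to order $\sqrt d$. We determine, up to one logarithmic factor, how much of this gain survives when the covariate distribution is arbitrary. The null hypothesis is independence. The alternatives are balanced binary traits that are exact linear threshold functions of the covariates.

We construct a covariate distribution under which such traits cannot be told from coin flips with fewer than order $d/\log d$ pairs, even when both marginals are known. Order $d$ pairs suffice without any unpaired data. Suppose further that a linear score explains at least a fraction $h^2$ of the trait variance, and that the number of pairs is below a small multiple of $d/\log d$. Then uniformly reliable detection is possible if and only if, up to constants, there are $\sqrt d/h^2$ pairs and $d/h^2$ covariate records. A linear-kernel test attains these sizes.

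Choosing whom to phenotype does not remove the obstruction. For every $\varepsilon>0$ and large $d$, we give a distribution on $\{0,1,2\}^d$ and traits with polynomially bounded integer weights for which detection by adaptively measuring $n$ of $N$ subjects requires $n\log N>d^{1-\varepsilon}$. All lower bounds are worst-case statements.

---

A biobank often holds genotypes or images for many subjects and a costly diagnosis for only a few. Gong et al. [1] proposed using the unpaired records to strengthen tests of association. Their Semi-paired Association Test learns a representation from all records and applies a kernel test to the pairs. They analyze its power in a Gaussian factor model. The proposal raises a question about every possible test: how many pairs can unpaired data replace if the covariates follow no such model?

Earlier results give reason for optimism. With Gaussian covariates of known covariance, a linear signal in $d$ dimensions can be detected from order $\sqrt d$ pairs [2, 3]. Kong and Valiant [4] obtain this rate under a fourth-moment condition and note that unlabeled data can supply the covariance. They also show that order $d$ pairs are needed when the covariance is unknown and unrestricted. Linear threshold functions can be tested from about $\sqrt d$ labels under Gaussian [5] and rotation-invariant [6] distributions. It is therefore natural to expect that knowing the covariate distribution always gives a quadratic saving.

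Linear and nearly linear lower bounds are known for a different problem, that of deciding whether a function is a halfspace or far from every halfspace [7–9]. They leave our question open. The covariate distribution is hidden in those results, and a function that is far from every halfspace may still depend visibly on the covariates. For example, distributions on $O(d)$ points are hard for halfspace testing [7] but easy for association testing. Repeated covariate values appear among $O(\sqrt d)$ pairs, and they always carry the same trait. For testing against independence with a known marginal, the best earlier lower bounds we know are about $\sqrt d$ for random pairs [4, 5] and about $d^{1/3}$ for adaptively chosen pairs [5].

We raise both bounds to nearly $d$. We also identify the quantity that decides when unpaired data help, which is the additive heritability of the trait, and we find how many records of each kind are then needed.

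## Results

### Theoretical Framework

We use the liability threshold model for binary disease traits [10]. A subject is affected when a linear score of the covariates exceeds a threshold. We take the case most favorable to the analyst, in which half the subjects are affected and there is no environmental noise. A test must control its type I error under every product distribution. It is judged by its worst-case power.

### Known Marginals Can Save at Most a Logarithmic Factor in the Worst Case

Order $d$ pairs are necessary and sufficient when there are no unpaired data. Theorem 1 gives one covariate distribution, with identity covariance, under which order $d/\log d$ pairs remain necessary when that distribution is known exactly. The bound applies to every test, and hence to every kernel or representation that could be learned from unpaired records.

### Additive Heritability Determines the Gain

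Suppose that a linear score explains at least a fraction $h^2$ of the variance of the binary trait. Let $n$ be the number of pairs and $N\ge n$ the total number of covariate records. Table 1 summarizes Theorem 2.

**Table 1.** Worst-case detection of balanced threshold traits. The symbols $\gtrsim$ and $\lesssim$ hide a large and a small constant, respectively.

| Pairs | Covariate records | Outcome |
|---|---|---|
| $n\gtrsim d$ | any $N$ | detectable from the pairs alone |
| $n\gtrsim\sqrt d/h^2$ | $N\gtrsim d/h^2$ | detectable by a linear-kernel test |
| $n\lesssim\min(\sqrt d/h^2,\ d/\log d)$ | any $N$ | undetectable |
| $n\lesssim d/\log d$ | $N\lesssim d/h^2$ | undetectable |
| any $n$ | $N\lesssim d$ | undetectable |

Below order $d/\log d$ pairs, no method improves on the linear-kernel test by more than constant factors in either sample size. This holds although the trait is a deterministic function of the covariates.

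### Genotypes and Adaptive Phenotyping

The covariates in Theorem 1 range over exponentially many scales, and the pairs are a random sample. Theorem 3 removes both features, at the price of a factor $d^{\varepsilon}$. Its covariates take the values $0,1,2$, and its weights are polynomially bounded integers. The analyst may inspect a pool of $N$ records and decide sequentially whose trait to measure. For any pool of polynomial size, the worst-case number of measurements is still $d^{1-o(1)}$.

## Discussion

Unpaired data are valuable when the trait has a sizable additive component. Suppose the liability $S$, measured from its threshold, has $\mathbb ES^4\le K(\mathbb ES^2)^2$. Hölder's inequality gives $h^2\ge(\mathbb E|S|)^2/\mathbb ES^2\ge1/K$. Order $d$ unpaired records then deliver the full quadratic saving, with no other condition on the covariates. The liabilities behind Theorems 1 and 3 are therefore necessarily heavy-tailed, and we do not claim that real genotypes resemble them. They show that some assumption is needed, as Kong and Valiant suspected for binary outcomes [4]. They do not conflict with the comparison of two particular tests in [1].

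Theorems 1 and 3 also apply to logistic and probit regression with large coefficients. Both use finitely many covariate values and weight vectors, and the liability is never zero. Scaling up the weights therefore makes the chance of any noisy label arbitrarily small. In Theorem 3 a factor $d$ is enough.

The range between $d/\log d$ and $d$ pairs is not fully resolved. We do not know whether the logarithm in Theorem 1 can be removed. For adaptive designs we prove only the worst-case bound, without the dependence on $h^2$.

## Method

We first define the testing problem, then describe the test, and finally state the theorems. Proofs are in the Supplementary Information.

### Threshold Traits and Semi-paired Samples

Let $P$ be the law of $(X,Y)\in\mathbb R^d\times\{-1,1\}$. We observe pairs $\{(X_i,Y_i)\}_{i=1}^n$, a further $N-n$ copies of $X$, and any number of further copies of $Y$. All records are independent. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every product law.

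We call $P$ a *balanced threshold law* if $P(Y=1)=1/2$ and $Y=\operatorname{sgn}(w^\top X-w_0)$ almost surely, for some $w$ and $w_0$. The additive heritability of $P$, on the observed scale, is
$$\sup\{\operatorname{Corr}^2(Y,\beta^\top X):\ 0<\operatorname{Var}(\beta^\top X)<\infty\}.$$
For $h\in(0,1]$, let $\mathcal A(d,h^2)$ be the set of balanced threshold laws with additive heritability at least $h^2$. We write $\nu$ for the uniform law on $\{-1,1\}$.

### The Projection Test

The test is a version of Haseman–Elston regression [11] whose kernel is computed from all covariate records. Put $m=\lfloor N/2\rfloor$, $m_0=\lfloor n/2\rfloor$ and $\pi=m_0/(2m)$. Form the differences
$$X_i'=X_{2i-1}-X_{2i}\quad(i\le m),\qquad y_i=(Y_{2i-1}-Y_{2i})/2\quad(i\le m_0).$$
Let $\mathbf H$ be the orthogonal projection onto the column space of the $m\times d$ matrix with rows $X_i'$. Draw $m_1\sim\operatorname{Binomial}(m,\pi)$. At level $\delta$, reject if $m_1\le m_0$ and
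$$T=\sum_{i\ne j\le m_1}\mathbf H_{ij}\,y_iy_j>\pi\sqrt{2d/\delta}.\tag{1}$$
The test runs in polynomial time and does not use $h^2$.

### Limits of Semi-paired Testing

**Theorem 1 (Known marginals).** *For every $d\ge4$ there are a finitely supported law $\mu$ on $\mathbb R^d$, with mean zero and identity covariance, and a finitely supported prior on $w$ with the following properties. For each $w$ in the support, the law $P_w$ of $(X,\operatorname{sgn}w^\top X)$ with $X\sim\mu$ has marginals $\mu$ and $\nu$. For $\delta\in(0,1)$ and $n\le\delta d/(16\log_2d)$,*
$$\operatorname{TV}\big(\mathbb E_wP_w^{\otimes n},\ (\mu\otimes\nu)^{\otimes n}\big)\le\delta .$$

Unpaired records have the same law under both hypotheses. However many are supplied, a test of level $\alpha$ has power at most $\alpha+\delta$ at some $P_w$.

**Theorem 2 (Paired and unpaired sample sizes).** *For every $\delta\in(0,1/2)$ there are $c,C>0$ such that the following hold for all $d\ge C$, $h\in(0,1]$ and $N\ge n$.*

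*(a) Suppose that $n\ge Cd$, or that both $n\ge C\sqrt d/h^2$ and $N\ge Cd/h^2$. Then some test of level $\delta$ has power at least $1-\delta$ throughout $\mathcal A(d,h^2)$. In the second case the projection test does.*

*(b) Suppose that one of the following holds:*

1. *$n\le cd/\log d$ and $n\le c\sqrt d/h^2$;*
2. *$n\le cd/\log d$ and $N\le cd/h^2$;*
3. *$N\le cd$.*

*Then every test of level $\alpha$ has power at most $\alpha+\delta$ at some law in $\mathcal A(d,h^2)$. In case 1 this remains true when both marginals are known.*

An *adaptive design* observes $N\ge2$ independent copies of $X$ and measures the traits of $n\le N$ distinct subjects, one at a time. Each choice may depend on all $N$ covariate vectors, on earlier measurements and on independent randomness.

**Theorem 3 (Genotypes and adaptive designs).** *For every $\varepsilon\in(0,1)$ there is $C$ such that, for all $d\ge C$, there are a law $\mu$ on $\{0,1,2\}^d$ and a prior on integer vectors $w$ with $\|w\|_1\le d^C$ with the following properties. Each trait $Y=\operatorname{sgn}w^\top(X-\mathbf 1)$ is balanced under $\mu$. Consider any adaptive design with $n\log N\le d^{1-\varepsilon}$, possibly depending on $\mu$. The law of its observations under $\mu\otimes\nu$ is within total variation $\varepsilon$ of their law under a trait drawn from the prior.*

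Both constructions let one coordinate dominate the liability, so that the trait is the sign of that coordinate's contribution. Two subjects with the same dominant coordinate would reveal the association, and such coincidences begin at about $\sqrt d$ pairs. We hide them by making the dominant coordinate depend on both $X$ and $w$, unpredictably at every scale.

# Supplementary Information

Throughout, $f_w(x)=\operatorname{sgn}(w^\top x)$, and a *sign* is a random variable with law $\nu$.

## S1. Proof of Theorem 1

We need a random increasing sequence that rarely meets any fixed sequence. Such unpredictable paths were introduced in [12]. The construction below is a variant of that in [13], which was applied to the detection of paths in noisy lattices in [14].

**Lemma S1.** *Let $D=2^K$ with $K\ge1$. There is a random strictly increasing map $b:\{1,\dots,D\}\to\{1,\dots,2D\}$ with the following property. For every fixed map $b'$, the count $Z=\#\{u:b(u)=b'(u)\}$ satisfies*
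$$\mathbb E(1+z)^Z\le(1-8K^2z)^{-1}\qquad\text{for }0\le z<1/(8K^2).$$

*Proof.* To each dyadic interval $I\subset\{1,\dots,D\}$ of length $1,2,\dots,2^{K-1}$ attach an independent uniform variable $\xi_I\in[0,1]$. Put
$$b(u)=\Big\lfloor\sum_{i\le u}\Big(1+\frac1K\sum_{I\ni i}\xi_I\Big)\Big\rfloor .$$
Each summand lies in $[1,2]$, so $b$ is strictly increasing with the stated range.

The values $b(1),\dots,b(u)$ depend only on intervals that meet $\{1,\dots,u\}$. The set $\{u+1,\dots,u+\ell\}$ contains one of our intervals $I$ with $|I|\ge\ell/4$. Its variable $\xi_I$ enters the sum for $b(u+\ell)$ with coefficient $|I|/K$. Conditioning on all the other variables gives, for $u\ge0$ and every $j$,
$$\mathbb P\big(b(u+\ell)=j\mid b(1),\dots,b(u)\big)\le4K/\ell .$$
Hence $b$ agrees with $b'$ at all of $u_1<\dots<u_m$ with probability at most $\prod_i4K/(u_i-u_{i-1})$, where $u_0=0$. The sum of these bounds over all such $m$-tuples is at most $(4K\sum_{\ell\le D}1/\ell)^m\le(8K^2)^m$. Expanding $(1+z)^Z=\prod_u(1+z\mathbb 1\{b(u)=b'(u)\})$ proves the lemma. □

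**The covariates.** Let $D=2^K$ be the largest power of two with $2D\le d$. Draw $u$ uniformly from $\{1,\dots,D\}$ and independent signs $s_1,\dots,s_d$. Set
$$X_j=s_j\,4^{2ju},\qquad j=1,\dots,d .$$

**The weights.** Draw $b$ from Lemma S1 and independent signs $t_1,\dots,t_d$. With $b(0)=0$ and $\Delta_i=b(i)-b(i-1)\ge1$, set
$$w_{b(k)}=t_{b(k)}\,4^{-\sum_{i\le k}(2i-1)\Delta_i},\qquad k=1,\dots,D .$$
All other weights are zero. Then
$$w^\top X=\sum_{k=1}^Ds_{b(k)}t_{b(k)}4^{e(k)},\qquad e(k)=\sum_{i\le k}(2u-2i+1)\Delta_i .$$
The summands of $e(k)$ are at least $1$ for $i\le u$ and at most $-1$ for $i>u$. Thus $e(k)\le e(u)-|k-u|$, and the terms with $k\ne u$ total at most $\frac23\,4^{e(u)}$ in absolute value. Therefore
$$f_w(X)=s_{b(u)}t_{b(u)},\tag{2}$$
which is balanced.

The coordinates of $X$ are centered and uncorrelated. Rescale them to unit variance and rescale the weights inversely. This preserves (2) and defines $\mu$ and the prior.

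**The second moment.** The likelihood ratio of the mixture to the null is $\mathcal L=\mathbb E_w\prod_{i\le n}(1+Y_if_w(X_i))$. Let $w'$ be an independent copy of $w$, built from $b'$ and $t'$. By (2),
$$\rho:=\mathbb E_X\,f_w(X)f_{w'}(X)=\frac1D\sum_{u:\,b(u)=b'(u)}t_{b(u)}t'_{b(u)} .$$
Given $b$ and $b'$, the sum consists of $Z$ independent signs, because $b$ is injective. Under the null, therefore,
$$\mathbb E\mathcal L^2=\mathbb E(1+\rho)^n\le\mathbb Ee^{n\rho}=\mathbb E\cosh(n/D)^Z .$$
Since $D>d/4$ and $K\le\log_2d$, the hypothesis gives $n/D\le\delta/(4K)$. So $z=\cosh(n/D)-1\le(n/D)^2$ satisfies $8K^2z\le\delta^2/2$. Lemma S1 yields $\mathbb E\mathcal L^2\le1+\delta^2$. The total variation distance is $\frac12\mathbb E|\mathcal L-1|\le\delta$. □

## S2. Proof of Theorem 2

### Part (a)

Suppose first that $n\ge Cd$. We use the uniform law of large numbers [15]. For a class of VC dimension $O(d)$, a sample of size $Cd$ estimates all probabilities to any fixed accuracy with any fixed confidence. Apply it to the halfspaces $f(x)$ and to the functions $yf(x)$. With probability $1-\delta$, all empirical covariances between $Y$ and a halfspace are within $1/3$ of their true values. These values are all zero under the null, and one of them equals one under the alternative. Reject when some empirical covariance exceeds $1/2$.

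Now consider the projection test. For the analysis, give every covariate record its unobserved trait. Then $y=(y_1,\dots,y_m)$ is defined, and so is $T$ for every value of $m_1$. By exchangeability, $T$ has the law of
$$\sum_{i\ne j\le m}\xi_i\xi_j\,\mathbf H_{ij}y_iy_j ,$$
where the $\xi_i$ are independent Bernoulli$(\pi)$ variables, independent of the data. Since $\mathbf H$ is a projection, $\sum_{i,j}\mathbf H_{ij}^2=\sum_i\mathbf H_{ii}\le d$.

*Level.* Under the null the $y_i$ are independent, centered, bounded by one and independent of $\mathbf H$. Hence $\mathbb ET^2\le2\pi^2d$, and (1) has probability at most $\delta$.

*Power.* Choose $\beta$ with $\operatorname{Var}(\beta^\top X)=1/2$ and $\operatorname{Corr}(Y,\beta^\top X)\ge h/\sqrt2$. The variables $g_i=\beta^\top X_i'$ satisfy $\mathbb Eg_i^2=1$ and $\mathbb Ey_ig_i\ge h/2$. By the inequalities of Chebyshev and Markov,
$$\langle y,g\rangle\ge mh/4\qquad\text{and}\qquad\|g\|^2\le4m/\delta$$
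except with probability $16/(mh^2)+\delta/4$. The vector $g$ lies in the range of $\mathbf H$, so on this event
$$S:=\|\mathbf Hy\|^2\ge\langle y,g\rangle^2/\|g\|^2\ge\delta mh^2/64 .$$
For large $C$ this gives $S\ge2d$. It also makes $\pi S\ge\delta m_0h^2/128$ an arbitrarily large multiple of $\sqrt d$.

Condition on such data. The mean of $T$ is at least $\pi^2(S-d)\ge\pi^2S/2$. Put $\zeta_i=\xi_i-\pi$ and $r_i=y_i((\mathbf Hy)_i-\mathbf H_{ii}y_i)$. Then
$$T-\mathbb ET=2\pi\sum_i\zeta_ir_i+\sum_{i\ne j}\zeta_i\zeta_j\mathbf H_{ij}y_iy_j ,\qquad\sum_ir_i^2\le2S+2d\le3S .$$
The two sums are uncorrelated, so $\operatorname{Var}T\le12\pi^3S+2\pi^2d$. For large $C$ the threshold in (1) is at most $\pi^2S/4$. Thus $T$ fails to exceed it with conditional probability at most
$$\frac{192}{\pi S}+\frac{32d}{(\pi S)^2}.$$
Finally, $\mathbb P(m_1>m_0)\le2/m_0$. For large $C$ all these error probabilities sum to at most $\delta$.

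### Part (b)

Put $p=\lfloor d/2\rfloor$. With probability $h^2$ a subject has type A and covariates $X=(A,0)$, where $A\in\mathbb R^p$. Otherwise the subject has type B and covariates $X=(0,B)$. The law of $B$ and the prior on its weights $w_B$ come from Theorem 1 in dimension $d-p$. The trait is $Y=f_w(X)$ with $w=(w_A,w_B)$, where $w_A$ is independent of $w_B$.

In both constructions below, type A subjects have a balanced trait and satisfy $w_A^\top A=\eta Y$ for a constant $\eta>0$. The score $(w_A,0)^\top X$ then has variance $\eta^2h^2$ and covariance $\eta h^2$ with $Y$. So every alternative lies in $\mathcal A(d,h^2)$.

For the null, keep the same prior and covariates, and replace $Y$ by an independent sign. This is a mixture of product laws. It is enough to show that the two mixtures are within total variation $\delta$.

Unpaired traits are independent signs under both mixtures, so we ignore them. Given the types of all subjects, the data of the two types are independent under both mixtures. For small $c$, Theorem 1 bounds the contribution of type B by $\delta/3$. It remains to bound that of type A by $2\delta/3$.

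*Case 1.* Let $A$ be uniform on $\{\pm e_1,\dots,\pm e_p\}$, and let $w_A$ consist of independent signs. The marginals do not depend on $w$. If the paired type A subjects occupy distinct coordinates, their traits are independent signs under both mixtures. This fails with probability at most $n^2h^4/(2p)$, which is at most $2\delta/3$ for small $c$.

*Case 2.* We hide a direction of very small variance, in the spirit of the unknown-covariance bound in [4]. Let $w_A$ be uniform on the unit sphere. Put
$$A=G+\eta\,z\,w_A,\qquad G\sim\mathcal N(0,\mathbf I_p-w_Aw_A^\top),$$
where $z$ is an independent sign. Under the alternative $Y=z$.

Let $m$ now denote the number of type A subjects among the $N$ covariate records. For small $c$ we have $\mathbb P(m\ge p)\le Nh^2/p\le\delta/3$. Condition on $m\le p-1$ and on the vector $\mathbf z$ of their signs, and let $\mathbf A$ be the $p\times m$ matrix of their covariates.

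After averaging over $w_A$, the law of $\mathbf A$ is invariant under left multiplication by orthogonal matrices. It is therefore obtained from the law of $\mathbf A^\top\mathbf A$ by a fixed randomization. Moreover,
$$\mathbf A^\top\mathbf A=\mathbf W+\eta^2\mathbf z\mathbf z^\top,$$
where $\mathbf W$ is an $m\times m$ Wishart matrix with $p-1\ge m$ degrees of freedom. Such a matrix has a density, and translation is continuous in $L^1$. As $\eta\to0$, the law of $\mathbf A$ thus converges in total variation to a law that does not depend on $\mathbf z$.

There are finitely many choices of $(m,\mathbf z)$. Hence, for small $\eta$, the type A data under each mixture are within $\delta/6$ of one common law, in which the traits are signs independent of the covariates.

*Case 3.* Use the construction of case 2 with $h=1$. There are no type B subjects, so no condition on $n$ is needed. Since $\mathcal A(d,1)\subset\mathcal A(d,h^2)$, the proof is complete. □

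## S3. Construction for Theorem 3

We build covariates with values in $\{-1,0,1\}$ and add one at the end. Fix an integer $L\ge4$ with $6/(L+3)<\varepsilon$. For a large integer $k$, put
$$q=16^L,\qquad r=q^k,\qquad\kappa=16^k=r^{1/L},$$
$$U=\{0,\dots,q-1\}^k,\qquad J=\{0,\dots,2q-2\}^k .$$
Asymptotic notation refers to $k\to\infty$ with $L$ fixed. As in Behrend's construction [16], we use lattice points on a sphere.

**Lemma S2.** *For large $k$ there is $V\subset U$ with $|V|\ge r/\kappa$ such that $\langle v,v\rangle-\langle v,v'\rangle\ge k/2$ for all distinct $v,v'\in V$.*

*Proof.* The squared norm takes at most $kq^2\le2^k$ values on $U$, so some sphere contains at least $r/2^k$ points of $U$. An integer vector with squared norm below $k$ has $\ell_1$ norm at most $k$. There are at most $2^k\binom{2k}k\le8^k$ such vectors. A greedy choice on the sphere therefore gives at least $r/16^k$ points with pairwise squared distances at least $k$. For points of equal norm, $\langle v,v\rangle-\langle v,v'\rangle=\|v-v'\|^2/2$. □

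We define covariate laws $\mu_\ell$ and priors $\Pi_\ell$ for $\ell=0,\dots,L$. Let $\mu_0$ be uniform on $\{-1,1\}^{r^2}$, and let $\Pi_0$ be uniform on the $r^2$ standard basis vectors. Put $B_0=1$ and
$$\Gamma_\ell=(2qB_\ell)^2,\qquad B_{\ell+1}=2qB_\ell\,\Gamma_\ell^{2q^2}.$$
These integers do not depend on $k$. A vector at level $\ell+1$ consists of level-$\ell$ blocks indexed by $J$.

- To draw $x\sim\mu_{\ell+1}$, choose an *address* $u$ uniformly from $U$. The blocks $x_j$ with $j\in u+V$ are independent draws from $\mu_\ell$. The other blocks are zero.
- To draw $w\sim\Pi_{\ell+1}$, choose $v$ uniformly from $V$ and independent $w_j\sim\Pi_\ell$ for $j\in J$. Block $j$ of $w$ is $\Gamma_\ell^{\langle v,j\rangle}w_j$.

The set of nonzero blocks of $x$ determines its address. Each $\mu_\ell$ is invariant under $x\mapsto-x$.

**Lemma S3.** *On the supports of $\Pi_\ell$ and $\mu_\ell$, the vector $w$ is integer, $\|w\|_1\le B_\ell^k$, and $w^\top x\ne0$. At every positive level,*
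$$f_w(x)=f_{w_{u+v}}(x_{u+v}).\tag{3}$$

*Proof.* The claims hold at level zero. Assume them at level $\ell$. The norm bound at level $\ell+1$ follows from $|J|\le(2q)^k$ and $0\le\langle v,j\rangle\le2q^2k$.

Divide $w^\top x$ by $\Gamma_\ell^{\langle v,u+v\rangle}$. Block $u+v$ then contributes the nonzero integer $w_{u+v}^\top x_{u+v}$. By Lemma S2, the other blocks together contribute at most $rB_\ell^k\Gamma_\ell^{-k/2}=2^{-k}$ in absolute value. □

All these traits are balanced, by the symmetry of $\mu_\ell$. The dimension at level $L$ is $r^2|J|^L\le r^{L+2}2^{kL}\le r^{L+3}$. Section S4 proves the following.

**Proposition S4.** *Let $X\sim\mu_L$ and $w\sim\Pi_L$. Uniformly over adaptive designs with $n\log N\le r^{L-3}$, the total variation distance between the null and the mixture tends to zero as $k\to\infty$.*

**Proof of Theorem 3.** Take the largest $k$ with $r^{L+3}\le d$. Pad the covariates and weights with zeros, and add one to every covariate. For large $d$,
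$$r^{L-3}\ge d^{1-6/(L+3)}/q^L\ge d^{1-\varepsilon}.$$
Also $\|w\|_1\le B_L^k\le d^{\log_2B_L}$. Proposition S4 now gives the theorem. □

## S4. Proof of Proposition S4

An adaptive design can concentrate on a small part of the prior, which can make the second moment of the likelihood ratio very large. We instead bound the likelihood ratio from below, after discarding the parts on which the design has concentrated.

### Step 1. Two laws for the transcript

The *transcript* $(x_t,y_t)_{t\le n}$ lists the measured subjects in order. Let $Q$ be its law under the null. Under $Q$, the $y_t$ can be generated as a sequence of independent signs, independent of the pool. In particular, $y_t$ is independent of $x_t$ and of all earlier rounds.

Let $P_0=(\mu_L\otimes\nu)^{\otimes n}$. Every fixed sequence of $n$ distinct pool indices, combined with those signs, gives a transcript with law $P_0$. A union bound over these sequences, similar to the one used in [5], shows that
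$$Q(E)\le N^nP_0(E)\le\exp(r^{L-3})\,P_0(E)\tag{4}$$
for every set $E$ of transcripts.

The likelihood ratio of all the observations, including the pool and the design's randomness, is $\mathcal L=\mathbb E_w\prod_t(1+y_tf_w(x_t))$. The total variation distance equals $\mathbb E_Q(1-\mathcal L)_+$. It is enough to prove that $\mathcal L\ge1-o(1)$ with $Q$-probability $1-o(1)$.

### Step 2. A tree for the likelihood ratio

Form a tree whose root has height $L$ and whose leaves have height zero. Every internal node $o$ has children $(o,v,u)$, for $v\in V$ and $u\in U$. The children with a given $v$ form a *row*.

In round $t$ the root receives the input $x_t$. An internal node that receives $x$ with address $u$ passes the block $x_{u+v}$ to its child $(o,v,u)$, for each $v\in V$. Its other children receive nothing. Under $P_0$, given the past and the set of nodes of height $\ell$ that receive inputs, those inputs are independent with law $\mu_\ell$.

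For a node $o$ of height $\ell$, let $\mathcal L_o=\mathbb E_{w\sim\Pi_\ell}\prod(1+yf_w(x))$. The product runs over the inputs $x$ that $o$ has received, with the traits $y$ of those rounds. At the root this is $\mathcal L$. For fixed $v$ the blocks $w_{u+v}$ are independent, so (3) gives
$$\mathcal L_o=\frac1{|V|}\sum_{v\in V}\prod_{u\in U}\mathcal L_{(o,v,u)} .\tag{5}$$

### Step 3. A stopped recursion

Define
$$\theta=\frac r{4\kappa},\qquad\lambda=\log\kappa,\qquad s=8L^2,\qquad\sigma_\ell^2=\frac{4^s}{r^2\theta^\ell},\qquad A_\ell=s\lambda\theta^\ell .$$
Then $|V|\ge4\theta$ and $\theta^L=r^{L-1}/4^L$. The number $\tau=4\sigma_\ell^2A_\ell$ does not depend on $\ell$, and $\tau=O(r^{-2}\log r)$.

Each node carries a value $Z_o$, initially one, and a cost $W_o$, initially zero. It starts *live* and may become permanently *dead*. Dead nodes still pass inputs to their children. Write $R_{o,v}=\prod_uZ_{(o,v,u)}$ for the row products. Each round has two stages.

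*Before $y_t$ is revealed,* every node computes an output $\gamma_o$, from the leaves upward. A node that is dead or has no input outputs zero. A live node of height $\ell$ with an input first computes a proposal $\varphi_o$.

- At a leaf, $\varphi_o$ is the average of the input's coordinates over $S_o$. Here $S_o$ is the set of coordinates that agreed with the trait on all earlier inputs to this leaf.
- At an internal node whose input has address $u$, it is $\varphi_o=\sum_vp_v\gamma_{(o,v,u)}$, where $p_v=R_{o,v}/\sum_{v'}R_{o,v'}$.

The node then adds $\lambda+\varphi_o^2/(4\sigma_\ell^2)$ to its cost. If now $W_o>A_\ell$, the node *overflows*: it dies and outputs zero. Otherwise it outputs $\varphi_o$.

*After $y_t$ is revealed,* every $Z_o$ is multiplied by $1+y_t\gamma_o$. Any internal node that now has a row product outside $[1/2,2]$ dies.

All these quantities are functions of the transcript. By the cost rule, every node satisfies
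$$\sum_t\gamma_o^2\le\tau .\tag{6}$$
For large $k$ this gives $|\gamma_o|\le1/2$ and $Z_o>0$. A live node of height $\ell$ has received at most $A_\ell/\lambda$ inputs.

At a leaf that remains live, an input multiplies $|S_o|$ by $(1+y_t\gamma_o)/2\ge1/4$ and multiplies $\mathcal L_o$ by $1+y_t\gamma_o$. So every live leaf satisfies
$$Z_o=\mathcal L_o,\qquad|S_o|\ge4^{-s}r^2 .\tag{7}$$
At an internal node that remains live, an input multiplies $\sum_vR_{o,v}$ by $1+y_t\gamma_o$. So every live internal node satisfies
$$Z_o=\frac1{|V|}\sum_vR_{o,v},\qquad p_v\le\frac4{|V|}\le\frac1\theta .\tag{8}$$

**Lemma S5.** *Fix any past, and give a live node $o$ of height $\ell$ a fresh input from $\mu_\ell$. The increase $\Delta W_o$ in its cost satisfies $\mathbb E\exp(\Delta W_o)\le2\kappa$.*

*Proof.* We show by induction on $\ell$ that $\varphi_o$ and $\gamma_o$ are odd functions of the input, and that
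$$\mathbb Ee^{z\gamma_o}\le\mathbb Ee^{z\varphi_o}\le e^{z^2\sigma_\ell^2/2}\qquad\text{for all real }z.$$
If $\varphi_o$ is odd, so is $\gamma_o$, because overflow depends on the input only through $\varphi_o^2$. Both variables are then symmetric, and $|\gamma_o|\le|\varphi_o|$. Comparing hyperbolic cosines gives the first inequality.

At a leaf, $\varphi_o$ is an average of $|S_o|\ge\sigma_0^{-2}$ independent signs, by (7). It is odd and satisfies the second inequality.

At an internal node, negating the input keeps its address and negates its blocks, so $\varphi_o$ is odd. Given the address $u$, the outputs $\gamma_{(o,v,u)}$ are independent across $v$. Each satisfies the bound at height $\ell-1$, trivially so for a dead child. By (8), $\sigma_{\ell-1}^2\sum_vp_v^2\le\sigma_\ell^2$, which completes the induction.

For an independent standard normal $g$,
$$\mathbb Ee^{\varphi_o^2/(4\sigma_\ell^2)}=\mathbb Ee^{g\varphi_o/(\sqrt2\sigma_\ell)}\le\mathbb Ee^{g^2/4}=\sqrt2 .$$
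Multiplying by $e^\lambda=\kappa$ proves the lemma. □

### Step 4. Few live nodes have an overflowing child

Call an internal node *exposed* if it is live at the end and one of its children has overflowed.

**Lemma S6.** *With $Q$-probability $1-o(1)$, the root does not overflow, and for each $j=1,\dots,L$ there are at most $r^{-1/2}\theta^{L-j}$ exposed nodes of height $j$.*

*Proof.* We work under $P_0$ and then apply (4). Fix nodes $c_1,\dots,c_m$ of height $j-1$ with distinct parents $o_1,\dots,o_m$. Let $I_o$ count the inputs that $o$ has received so far. We claim that
$$\prod_{i=1}^m\exp\Big(W_{c_i}-\frac{I_{o_i}}{2\theta}\Big)\tag{9}$$
is a supermartingale over the rounds.

Condition on the past and on the set of nodes of height $j$ that receive inputs in the current round. The increments for different $i$ are then independent. If $o_i$ receives nothing, its factor does not change. If $o_i$ receives an input, then $c_i$ receives one with probability $1/r$, and Lemma S5 gives
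$$\mathbb E\exp(\Delta W_{c_i})\le1+2\kappa/r\le e^{1/(2\theta)} .$$
This proves the claim.

Suppose that every $c_i$ overflows and every $o_i$ is live at the end. Then $W_{c_i}>A_{j-1}$ and $I_{o_i}\le A_j=\theta A_{j-1}$, so (9) ends above $\exp(mA_{j-1}/2)$. By Markov's inequality this has probability at most $\exp(-mA_{j-1}/2)$.

There are at most $r^{2L}=\exp(A_0/4)$ nodes of each height. A union bound over $c_1,\dots,c_m$ therefore gives
$$P_0(\text{at least }m\text{ exposed nodes of height }j)\le\exp(-mA_{j-1}/4).$$
Take $m=\lceil r^{-1/2}\theta^{L-j}\rceil$. Since $\theta\le r$,
$$mA_{j-1}/4\ \ge\ r^{-1/2}\theta^{L-1}\ \ge\ r^{L-5/2}/4^L .$$
The probability is thus $o(1)$ even after multiplication by $\exp(r^{L-3})$.

By Lemma S5, the root overflows with $P_0$-probability at most $(2\kappa)^ne^{-A_L}$. Here $n\le2r^{L-3}$ and $A_L\ge r^{L-1}/4^L$, so this too is $o(1)$ after applying (4). □

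### Step 5. The row products stay near one

**Lemma S7.** *With $Q$-probability $1-o(1)$, all row products and the value at the root equal $1+o(1)$, uniformly over all rounds.*

*Proof.* At most one child in a row receives an input in each round. So each of these quantities has the form $\prod_t(1+y_t\eta_t)$, where $\eta_t$ is determined before $y_t$ is revealed. By (6), $|\eta_t|\le1/2$ and $\sum_t\eta_t^2\le r\tau=O(r^{-1}\log r)$.

Under $Q$, the process $\exp(z\sum y_t\eta_t-\frac{z^2}2\sum\eta_t^2)$ is a supermartingale for every real $z$. The maximal inequality gives
$$Q\Big(\max_{t'}\Big|\sum_{t\le t'}y_t\eta_t\Big|\ge r^{-1/4}\Big)\le2\exp\Big(-\frac{r^{-1/2}}{2r\tau}\Big)=\exp\big(-\Omega(\sqrt r/\log r)\big).$$
The number of rows is polynomial in $r$, so a union bound applies. Finally, $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. All the logarithms are therefore at most $r^{-1/4}+r\tau$ in absolute value. □

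### Step 6. Comparison with the likelihood ratio

Work at the end of round $n$, on the events of Lemmas S6 and S7. No node has died by the row rule. Hence every dead node has overflowed, and the root is live. For each node $o$, put
$$e_o=\sum_{o'}\theta^{-(\operatorname{height}(o)-\operatorname{height}(o'))},$$
where $o'$ runs over the exposed nodes in the subtree of $o$, including $o$ itself. We claim that every live node satisfies
$$\mathcal L_o\ge Z_o(1-e_o).\tag{10}$$

For a leaf this is (7). For an exposed node it is immediate, because $e_o\ge1$ and $\mathcal L_o\ge0$. Any other live node has only live children $c$. By induction and nonnegativity, they satisfy $\mathcal L_c\ge Z_c(1-e_c)_+$. Using (5), (8) and the inequality $\prod(1-e_c)_+\ge1-\sum e_c$, we obtain
$$\mathcal L_o\ \ge\ \frac1{|V|}\sum_vR_{o,v}\Big(1-\sum_ue_{(o,v,u)}\Big)\ \ge\ Z_o\Big(1-\frac1\theta\sum_{v,u}e_{(o,v,u)}\Big)=Z_o(1-e_o).$$
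This proves (10).

At the root, Lemma S6 gives $e_o\le Lr^{-1/2}$ and Lemma S7 gives $Z_o=1+o(1)$. Hence $\mathcal L\ge1-o(1)$ with $Q$-probability $1-o(1)$. None of the bounds depends on the design, so Proposition S4 follows. □
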